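# Almost-Linear-Time Global Solution of Non-convex Pose Graph Optimization with Small Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Pose graph optimization (PGO) is the non-convex least-squares problem behind graph-based SLAM. Splitting methods have cheap iterations but are only guaranteed to reach stationary points, while certifiable methods solve a semidefinite program. In this paper, we compute the global optimum in almost-linear time on every connected graph, provided that the edges have bounded length and the optimal residuals are small relative to the normalized spectral gap $\lambda$. We treat the unit quaternion and chordal models, with the same isotropic weights on all $m$ edges and measured translations of normalized length at most $\ell\in[1,m]$. Suppose that some stationary point has rotation residuals at most $\sqrt\lambda/\mathrm{polylog}\,m$ and translation residuals at most $\lambda/(\ell\,\mathrm{polylog}\,m)$. Then it is the global minimizer, and a randomized algorithm finds it to any inverse-polynomial accuracy in $\ell\,m^{1+o(1)}$ arithmetic operations, without an initial guess. For bounded $\ell$, and up to the logarithmic factors, these are the largest residual bounds in terms of $\lambda$ under which stationarity implies global optimality.

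## 1 Introduction

Pose graph optimization estimates $n$ robot poses from $m$ noisy relative measurements. An ideal solver would return the maximum-likelihood poses at a cost per measurement that barely grows with the map. Chen, Cui, Han and Qi (2026) pursue this goal with PRADMM, whose iterations consist of closed-form updates at the vertices. Assuming bounded iterates, they prove convergence to a stationary point.

However, cheap iterations do not bound the total work, and a stationary point need not be optimal. We address both issues under an explicit condition on the residuals. The graph is otherwise arbitrary: we need no planarity, small separators or degree bound, and our running-time bound does not depend on $\lambda$.

### 1.1 Related Work

**Pose graph optimization.** Lagrangian duality can verify a candidate solution (Carlone et al. 2015). SE-Sync (Rosen et al. 2019) and its distributed version (Tian et al. 2021) recover the optimum when a semidefinite relaxation is exact. Recent work studies basins of attraction (Ding et al. 2026) and recovery with dual quaternions (Zhao, Zhu and So 2026). For rotations alone, Eriksson et al. (2018) certify stationary points with residuals up to the order of the Fiedler value divided by the maximum degree, a ratio that is at most $\lambda$. On cycles they obtain the larger bound $\pi/n$. We know of no published almost-linear-time guarantee for the global optimum of PGO on general graphs (Table 1).

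| Method | Output | Condition | Total work |
|---|---|---|---|
| PRADMM | stationary point | bounded iterates, large penalty | no bound given |
| SE-Sync relaxation | global optimum | relaxation is exact | one SDP |
| Eriksson et al. | global optimum, rotations only | residuals of order at most $\lambda$ | one SDP |
| Algorithm 1 | global optimum | Assumption 1 | $\ell\,m^{1+o(1)}$ |

*Table 1: Guarantees on general graphs. The SE-Sync relaxation can also be exact outside Assumption 1.*

**Fast graph solvers.** Systems in graph Laplacians and orthogonal connection Laplacians can be solved in nearly linear time (Spielman and Teng 2014; Kyng et al. 2016). The coupling between rotations and translations makes PGO closer to elasticity. For linear systems on restricted classes of trusses, Daitch and Spielman (2007) obtain time about $n^{5/4}$ in the plane, and Kyng et al. (2018) about $n^{5/3}$ in space without fast matrix multiplication.

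We borrow several ideas. The outer iteration adapts Fletcher's (1987) exact $\ell_1$ penalty for linearized constraints. The inner iteration is a recursively preconditioned accelerated method, in the spirit of Axelsson and Vassilevski (1989) and Chen, Peng and Wang (2021). The estimates use Stampacchia's (1965) truncation, Caccioppoli's inequality and Littlewood–Paley decompositions.

### 1.2 Main Contributions

- We give an edgewise certificate of global optimality for full poses. It allows rotation residuals of order $\sqrt\lambda$ and translation residuals of order $\lambda/\ell$ (Theorem 1). Both powers of $\lambda$ are sharp (Section 5).
- If some stationary point meets this certificate with a polylogarithmic margin, we compute the global optimum in $\ell\,m^{1+o(1)}$ operations (Theorem 2).
- We show that $O(\log m)$ non-smooth convex subproblems suffice, starting from spanning-tree odometry. A multilevel penalty makes each subproblem solvable in almost-linear time.

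## 2 Model

Let $G=(V,E)$ be a directed graph with $m\ge2$ edges, connected when directions are ignored. Edge $e=(i,j)$ carries a measurement $(R_{ij},t_{ij})\in SO(3)\times\mathbb R^3$. We write $|\cdot|$ for the Euclidean or Frobenius norm. The residuals of poses $X=(R,t)$ are
$$r^t_e=t_j-t_i-R_it_{ij},\qquad r^R_e=R_j-R_iR_{ij}.$$
We assume that all edges have the same isotropic weights. After rescaling the objective and the unit of length, the problem is
$$\min_{R_i\in SO(3),\ t_i\in\mathbb R^3}\ F(X)=\sum_{e\in E}F_e(X),\qquad F_e=|r^t_e|^2+h(|r^R_e|^2).\tag{1}$$
The chordal model has $h(x)=x$.

The quaternion model of Chen et al. (2026) has rotation cost $8|q_j^*q_iq_{ij}-1|^2$. For it, take $h(x)=16(1-\sqrt{1-x/8})$ on $[0,1]$, continued by its tangent line. If $q_j^*q_iq_{ij}$ has real part $a$, then its cost is $16(1-a)$ and $|r_e^R|^2=8(1-a^2)$. Hence the quaternion objective is at least $F$, with equality near any point whose quaternion edge costs are below $1$. Both theorems below therefore transfer to that model, with its own edge costs in (2). The signs of the output quaternions are propagated along a spanning tree.

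In both cases $h$ is convex, $1\le h'\le2$, and $M\mapsto h(|M|^2)$ has Lipschitz gradient.

Let $d_i$ be the degree of $i$. For a field $z$ on $V$, put
$$(\nabla z)_{ij}=z_j-z_i,\qquad \|z\|_d^2=\sum_id_i|z_i|^2,\qquad \operatorname{avg}z=\frac1{2m}\sum_id_iz_i.$$
The normalized spectral gap $\lambda$ is the largest constant such that $\|\nabla z\|^2\ge\lambda\|z-\operatorname{avg}z\|_d^2$ for all $z$. Set
$$L=\log_2(4m),\qquad \ell=\max\{1,\max_e|t_{ij}|\},\qquad \eta(X)^2=\max_{e=(i,j)}\big(F_e(X)+|t_{ij}|\,|r^t_e|\big).\tag{2}$$

**Assumption 1.** We have $\ell\le m$, and (1) has a stationary point $X^\star=(R^\star,t^\star)$ with $\eta(X^\star)^2\le\lambda/L^c$. Here $c$ is a sufficiently large absolute constant.

This is a condition on the residuals of a solution, rather than on the measurement noise. It holds, for example, if $\ell\le m$ and $\min F\le(\lambda/(2\ell L^c))^2$. In general it allows much more: on a long loop, the rotation residuals may add up to an angle of $1/\mathrm{polylog}\,m$.

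Throughout, $C$, the constants in $\asymp$ and the exponents in $L^{O(1)}$ are absolute and independent of $c$. In sizes and running times, $\tilde O$ hides powers of $L$.

## 3 Algorithm

The algorithm first replaces $\lambda$ by an estimate in $[\lambda/4,\lambda/2]$, which we still call $\lambda$, and sets $\varepsilon^2=4/L^c$. Thus $\lambda\le1$ and $\eta(X^\star)\le\varepsilon\sqrt\lambda$.

### 3.1 Reformulation via Penalized Strain

For a field $Y$ of matrices with three columns, let $(\nabla^cY)_{ij}=Y_j-Y_iR_{ij}$. We use two energies,
$$K(z)=\|\nabla z\|^2+\lambda\|z\|_d^2,\qquad \mathcal E(Y)=\|\nabla^cY\|^2+\lambda\|Y\|_d^2.$$
Eliminating the translations from (1) gives a convex function of arbitrary $3\times3$ matrices:
$$f(Y)=A(Y)+\sum_eh(|(\nabla^cY)_e|^2),\qquad A(Y)=\min_t\sum_{(i,j)\in E}|t_j-t_i-Y_it_{ij}|^2.$$
Given an invertible estimate $\bar Y$, we write, vertex by vertex,
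$$Y(Z)=\tfrac12(\bar Y+\bar Y^{-\top})+Z\bar Y^{-\top}.\tag{3}$$
The linearization of $YY^\top=I$ at $\bar Y$ is then $\operatorname{sym}Z=0$. We call $\operatorname{sym}Z$ the strain.

A Gauss–Newton step would force the strain to vanish. The optimum has a second-order strain, however, and the stiff term $A$ can amplify it polynomially. We therefore allow strain at an $\ell_1$ price.

### 3.2 Filtered Elastic Gauss–Newton

Let $R^0$ be obtained by composing the measured rotations along a breadth-first tree. We represent $Z=\Phi g$ in a multilevel frame, using coordinates in an orthonormal basis of six symmetric and three skew-symmetric matrices. The penalty $\|g\|_w$ is a weighted $\ell_1$ norm of the symmetric coordinates. With $Y=Y(Z)$, define
$$\mathcal G(g)=f(Y)+T(g)+\varepsilon^2|g|^2+2\varepsilon^2\|g\|_w,\tag{4}$$
$$T(g)=2m\lambda\big(|\operatorname{avg}\operatorname{sym}Z|^2+|\operatorname{avg}\operatorname{skew}(YR^{0\top})|^2\big).$$
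The term $T$ controls global linear transformations of the map.

> **Algorithm 1.**
> **Input:** the graph, the measurements and an accuracy exponent $B$.
> 1. Compute $R^0$, the compressed forms of Lemma 2 and the frame of Lemma 3. Set $Y\leftarrow R^0$.
> 2. Repeat $O(L)$ times:
>    - apply the filter of Lemma 1 to obtain $\bar Y=\mathcal S(Y)$;
>    - minimize (4) to inverse-polynomial accuracy by Lemma 5, and set $Y\leftarrow Y(\Phi g)$.
> 3. Round each $Y_i$ to the nearest rotation and solve for $t$ by least squares.
>
> **Output:** the poses $(R,t)$.

### 3.3 Subproblems

In Lemmas 1–5 we suppose that Assumption 1 holds. We rotate $X^\star$ globally to minimize $\|R^\star-R^0\|_d$. The first lemma supplies pointwise control, which the minimization alone does not provide.

**Lemma 1 (Filter).** There is a map $\mathcal S$, computable in time $\tilde O(m)$, such that for every $Y$ the field $\bar Y=\mathcal S(Y)$ satisfies:

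1. $|\bar Y_i-R_i^\star|\le C\varepsilon L^2$ for all $i$;
2. $\sum_{(i,j)}\varphi_i^2|(\nabla^c\bar Y)_{ij}|^2\le K(\varphi)$ for all $\varphi\in\mathbb R^V$;
3. $\mathcal E(\bar Y-R^\star)\le CL^2\mathcal E(Y-R^\star)$.

Next, the stiff part of $A$ depends on few vertices.

**Lemma 2 (Compression).** Let $1\le\rho\le\lambda^{-1/2}$. In time $\tilde O(m)$ one can construct a set $U$ of size $O(mL/\rho)$ and a positive semidefinite quadratic form $A'$, depending only on $Y|_U$, such that
$$A+\ell^2\rho^2\mathcal E\ \asymp\ A'+\ell^2\rho^2\mathcal E.$$
The gradient of $A'$ can be evaluated in time $\tilde O(m/\rho)$.

Set $J=\lceil\log_2L\rceil$, $r=\lambda^{-1/(2J)}$ and $\rho_k=r^k$. For $0<k<J$, let $(U_k,A_k)$ be given by Lemma 2 at scale $\rho_k$, and put $V_k=\bigcup_{k\le j<J}U_j$. Put $V_0=V$, $A_0=A$, $V_J=\emptyset$ and $A_J=0$. Then $|V_k|=\tilde O(m/\rho_k)$.

**Lemma 3 (Frame).** In time $\tilde O(m)$ one can construct index sets $I_0\supseteq\dots\supseteq I_J=\emptyset$ of sizes $\tilde O(m/\rho_k)$, a linear map $\Phi:\mathbb R^{I_0}\to\mathbb R^V$ and a weighted $\ell_1$ norm $\|\cdot\|_w$ with the following properties.

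1. The restriction $(\Phi g)|_{V_k}$ depends only on $g|_{I_k}$. This map and its transpose can be applied in time $\tilde O(m/\rho_k)$.
2. $K(\Phi g)\le|g|^2$ and $\lambda\sum_id_i|(\Phi g)_i|\le\|g\|_w$.
3. $\Phi$ has a linear right inverse $\Psi$ with $|\Psi z|^2\le L^{O(1)}K(z)$. Moreover, $\|\Psi z\|_w\le L^{O(1)}K(\varphi)$ whenever $|z_i|\le\varphi_i^2$ for all $i$.

For matrix fields, $\Phi$ and $\Psi$ act on each of the nine coordinates.

## 4 Convergence Analysis

### 4.1 Global Optimality

The first theorem does not need Assumption 1.

**Theorem 1.** If $\eta(X)^2\le\lambda/32$, then
$$F(X)-\min F\le C\ell^2\lambda^{-2}|\operatorname{grad}F(X)|^2.$$
If $X$ is also stationary, then it is the unique global minimizer of (1) up to a rigid motion.

### 4.2 Global Convergence and Complexity

**Lemma 4 (Contraction).** Let $\bar Y$ be an output of the filter, and suppose that $\mathcal G(g)\le\min\mathcal G+\nu$. Then
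$$\mathcal E(Y(\Phi g)-R^\star)\le\varepsilon^2L^{O(1)}\mathcal E(\bar Y-R^\star)+C\nu.$$

**Lemma 5 (Cost of a step).** For such $\bar Y$ and any $\nu\ge m^{-O(1)}$, a vector $g$ as in Lemma 4 can be computed in $\ell\,m^{1+o(1)}$ operations.

Level $k$ is visited about $\rho_k$ times and has size about $m/\rho_k$. This balance removes $\lambda$ from the running time.

**Theorem 2.** Fix $B\ge1$, and suppose that Assumption 1 holds. Then $X^\star$ is the global minimizer of (1), unique up to a rigid motion. With probability at least $1-1/m$, Algorithm 1 uses
$$\ell\,m^{1+O(1/\log\log m)}$$
arithmetic operations and returns poses $X$ such that, after a rigid motion,
$$\max_i\big(|R_i-R_i^\star|+|t_i-t_i^\star|\big)\le m^{-B},\qquad F(X)-\min F\le m^{-B}.$$

**Remark 1.** Assumption 1 need not be checked in advance. Given a lower bound on $\lambda$, the certificate of Theorem 1 can be evaluated at the output in $O(m)$ operations.

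## 5 Sharpness on Rings

The ring with $n$ vertices has $\lambda=1-\cos(2\pi/n)$. The following examples apply to both models.

**Twisting.** Let all measurements be the identity pose. Put $t_i=0$, and let $R_i$ rotate by $4\pi i/n$ about a fixed axis. This point is stationary and has $\eta^2=(16+o(1))\lambda$, although $\min F=0$. Hence the order $\sqrt\lambda$ for rotation residuals cannot be increased.

**Buckling.** Let $n=2N\ge6$, and view the ring as two directed paths with common endpoints. Put $R_{ij}=I$ and $\gamma=17\lambda$. Let $t_{ij}=(1+\gamma)e_1$ on the first path and $t_{ij}=(1-\gamma)e_1$ on the second. The straight configuration $R_i=I$, $t_i=ie_1$ is stationary, with $r^R_e=0$ and $|r^t_e|=\gamma$.

On the first path, rotate pose $i$ about $e_3$ by $\theta_i=s\sin(2\pi i/N)$, and add $(1+\gamma)\sin\theta_i\,e_2$ to $t_{i+1}-t_i$. The endpoints remain fixed, and $F$ changes by
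$$\big(8\sin^2(\pi/N)-\gamma(1+\gamma)\big)\sum_i\theta_i^2+O(s^4).$$
This is negative for small $s\neq0$, because $8\sin^2(\pi/N)\le16\lambda$. Hence the order $\lambda$ for translation residuals cannot be increased either.

## 6 Conclusion

For uniform isotropic weights and bounded edge lengths, non-convex PGO can be solved globally in almost-linear time whenever its optimum meets a sharp spectral residual certificate with a polylogarithmic margin. The result is asymptotic: the logarithmic factors are not optimized, and we report no experiments. It bounds total work, not parallel depth. We do not know whether the same running time is possible on all instances whose semidefinite relaxation is exact with a fixed margin.

# Appendix

Appendix A collects the cited tools and two analytic lemmas. Appendix B proves Lemmas 1–3. Appendix C proves the results of Section 4.

## A Notation and Preliminaries

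### A.1 Cited Tools

**(T1) Linear systems.** Symmetric diagonally dominant systems, and systems in a connection Laplacian plus a nonnegative diagonal, can be solved to relative accuracy $m^{-O(1)}$ in time $\tilde O(\text{number of nonzeros})$ (Spielman and Teng 2014; Kyng et al. 2016). Inverse iteration gives a constant-factor estimate of $\lambda$ in time $\tilde O(m)$.

**(T2) Schur complements.** Given a connected Laplacian and a vertex set $U$, let $S$ be its Schur complement onto $U$. In nearly linear time one can compute a Laplacian $\tilde S$ with $O(|U|L)$ edges and $S\preceq\tilde S\preceq2S$ (Durfee et al. 2017, Theorem 2.2).

**(T3) Graph facts.** We have $1/(2m^2)\le\lambda\le2$ and $\operatorname{diam}G\le CL/\sqrt\lambda$ (Chung 1997, Chapters 1 and 3). Ball growing partitions $G$, in linear time, into connected clusters of radius at most $\rho$, with $O(mL/\rho)$ edges between clusters (Awerbuch 1985).

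**(T4) Inexact acceleration.** Let $Q$ be a positive definite quadratic form and $\psi$ a convex function. Suppose that
$$\kappa^{-1}Q(x-z)\le\phi(x)-\phi(z)-\langle\phi'(z),x-z\rangle\le Q(x-z).$$
The accelerated proximal gradient method obtains $x_{t+1}$ by minimizing
$$\langle\phi'(z_t),x\rangle+Q(x-z_t)+\psi(x),\qquad z_t=x_t+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_t-x_{t-1}).$$
Suppose that each minimization has additive error at most $\zeta$, and that each gradient error has squared dual norm at most $\zeta$. Then the optimality gap of $\phi+\psi$ satisfies
$$\mathrm{gap}_t\le C(1-\kappa^{-1/2})^t\,\mathrm{gap}_0+C\kappa^2\zeta$$
(Schmidt, Le Roux and Bach 2011, Proposition 4).

**Precision.** All randomized routines are run with a sufficiently small inverse-polynomial failure probability. All linear systems below are polynomially conditioned off their kernels. We solve them to sufficiently high inverse-polynomial accuracy and write their solutions as exact.

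Since $K$ and $\mathcal E$ dominate $\lambda\|\cdot\|_d^2$, errors in the computed fields affect only constants, apart from an inverse-polynomial additive term in Lemmas 1(3) and 4. The vectors $S_k\mathbf1$ in B.3 are rounded upwards. All other errors are gradient errors in (T4).

### A.2 Elementary Estimates

Let $|Y|$ denote the scalar field $i\mapsto|Y_i|$. The reverse triangle inequality gives $K(|Y|)\le\mathcal E(Y)$.

For poses $X=(R,t)$ and a field $\delta_i=W_iR_i$, we have $(\nabla^c\delta)_e=(\nabla W)_eR_j+W_ir_e^R$. Hence
$$\big|\,\|\nabla^c\delta\|-\|\nabla W\|\,\big|\le\eta(X)\|\delta\|_d.\tag{5}$$
In particular, $K(\delta R^{\star\top})\asymp\mathcal E(\delta)$.

**Lemma 6.** Let $E'\subseteq E$ and $a,s>0$. Suppose that $v$ minimizes
$$\sum_{e\in E'}|(\nabla^cv)_e-b_e|^2+s\|v-u\|_d^2,$$
where $|b_e|\le a\sqrt s$ and $|u_i|\le a$. Then $|v_i|\le aL$ for all $i$. Moreover, for every $\varphi\in\mathbb R^V$,
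$$\sum_{(i,j)\in E'}\varphi_i^2|(\nabla^cv)_{ij}|^2\le Ca^2L^2\big(\|\nabla\varphi\|^2+s\|\varphi\|_d^2\big).$$

*Proof.* Edge sums involving $\nabla^c$ are over $E'$. For every test field $\xi$,
$$\langle\nabla^cv-b,\nabla^c\xi\rangle+s\langle v-u,\xi\rangle_d=0.$$
First take $\xi_i=(1-k/|v_i|)_+v_i$ with $k\ge a$. This shrinkage is firmly nonexpansive and commutes with isometries, so $\langle\nabla^cv,\nabla^c\xi\rangle\ge\|\nabla^c\xi\|^2$.

Let $\omega(k)=\sum_{|v_i|>k}d_i$. At most $\omega(k)$ edges have $\nabla^c\xi\ne0$. Young's inequality therefore gives
$$\sum_id_i(|v_i|-k)_+^2\le\tfrac14a^2\omega(k).$$
Thus $\omega(k+a)\le\omega(k)/4$. Since $\omega$ is an integer at most $2m$, the first claim follows.

Next take $\xi=\varphi^2v$, and put $\chi_e^2=(\varphi_i^2+\varphi_j^2)/2$. Then
$$(\nabla^c\xi)_e=\chi_e^2(\nabla^cv)_e+\tfrac12(\varphi_j^2-\varphi_i^2)(v_j+v_iR_{ij}),\qquad |\varphi_j^2-\varphi_i^2|\le2\chi_e|(\nabla\varphi)_e|.$$
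With $x=\|\chi\nabla^cv\|$ and $y=\|\chi b\|\le a\sqrt s\|\varphi\|_d$, we obtain
$$x^2\le xy+2aL(x+y)\|\nabla\varphi\|+sa^2L\|\varphi\|_d^2.$$
Young's inequality and $\varphi_i^2\le2\chi_e^2$ finish the proof. ∎

**Lemma 7.** Let $N\succeq0$, let $M$ be positive diagonal, and put $s_j=2^js$ with $s>0$. Choose $q\ge1$ with $N\preceq s_qM$. Define
$$P_j=s_j(N+s_jM)^{-1}M\quad(0\le j<q),\qquad P_q=I,$$
$$D_0=I,\qquad D_j=\tfrac12(I-P_{j-1})\quad(0<j<q),\qquad D_q=I-P_{q-1}.$$
Then $\sum_{j=0}^qP_jD_j=I$, and
$$\|P_ju\|_{N+sM}^2\le2s_j\|u\|_M^2,\qquad s_j\|D_jy\|_M^2\le\|y\|_{N+sM}^2.$$

*Proof.* The resolvent identity gives $P_jD_j=P_j-P_{j-1}$ for $j\ge1$, so the sum telescopes. For the bounds, diagonalize $M^{-1}N$. Its eigenvalues $x$ lie in $[0,s_q]$, and $(x+\sigma)^2\ge4x\sigma$ for every $\sigma>0$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

If $R^\star$ is aligned with $R^0$ at the root of the tree, then $|R_i^\star-R_i^0|\le\varepsilon\sqrt\lambda\operatorname{diam}G$. The least-squares alignment differs from this one by a rotation within twice that distance of $I$. By (T3) and the first-order condition for the alignment,
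$$|R_i^\star-R_i^0|\le C\varepsilon L,\qquad\operatorname{avg}\operatorname{skew}(R^\star R^{0\top})=0.\tag{6}$$

Apply Lemma 7 to the form $N=\|\nabla^c\cdot\|^2$, with $M=\operatorname{diag}(d_i)$ and $s=\lambda$. Take the least $q\ge1$ with $s_q\ge2$, so $q=O(L)$.

For $j<q$, the field $(I-P_j)R^\star$ minimizes $\|\nabla^cv-\nabla^cR^\star\|^2+s_j\|v\|_d^2$. By Lemma 6 it is pointwise at most $\varepsilon L2^{-j/2}$.

Put $a_j=C_1\varepsilon L2^{-j/2}$. Let $\pi_0$ project the value at each vertex $i$ onto the ball of radius $a_0$ about $R_i^0$. For $j\ge1$, let $\pi_j$ project each value onto the ball of radius $a_j$ about zero. For a suitable absolute $C_1$, each $\pi_j$ fixes $D_jR^\star$. Define
$$\mathcal S(Y)=\sum_{j=0}^qP_j\,\pi_j(D_jY).$$
By (T1), this costs $\tilde O(m)$. We have
$$\bar Y-R^\star=\sum_jP_ju_j,\qquad u_j=\pi_j(D_jY)-D_jR^\star.$$
Pointwise, $|u_j|\le2a_j$ and $|u_j|\le|D_j(Y-R^\star)|$.

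Lemma 6 gives $|P_ju_j|\le2a_jL$, and summing proves (1). It also gives
$$\sum_{e=(i,i')}\varphi_i^2|(\nabla^cP_ju_j)_e|^2\le Ca_j^2L^22^jK(\varphi)\le C\varepsilon^2L^4K(\varphi).$$
For $j=q$, both estimates follow directly from $P_q=I$ and $s_q\ge2$. The corresponding sum for $R^\star$ is at most $\varepsilon^2K(\varphi)$. The triangle inequality now proves (2), since $\varepsilon L^3$ is small.

Finally, Lemma 7 gives $\mathcal E(P_ju_j)\le2\mathcal E(Y-R^\star)$, which proves (3). ∎

### B.2 Proof of Lemma 2

Take the partition of (T3). Let $E'$ be the set of edges inside clusters, and let $U$ be the set of endpoints of the other edges.

For vectors $p_i\in\mathbb R^3$, put $a_e(p)=t_{ij}+R_{ij}p_j-p_i$. The substitution $u_i=t_i+Y_ip_i$ gives
$$t_j-t_i-Y_it_{ij}=(\nabla u)_e-Y_ia_e(p)-(\nabla^cY)_ep_j.\tag{7}$$
We choose $p$ so that $a_e(p)$ is negligible on $E'$.

In a cluster with center $o$, consider the unknown field $p_i^\star=R_i^{\star\top}(t_o^\star-t_i^\star)$. It satisfies $|p_i^\star|\le2\ell\rho$. For $e\in E'$, in terms of the residuals of $X^\star$,
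$$R_i^\star a_e(p^\star)=-r_e^t-r_e^Rp_j^\star,\qquad\text{so}\qquad|a_e(p^\star)|\le3\varepsilon\sqrt\lambda\,\ell\rho.$$

Compute $p^0$ from $p_o^0=0$ and the equations $a_e(p^0)=0$ on a breadth-first tree of each cluster. Then
$$|p_i^0-p_i^\star|\le a:=3\varepsilon\sqrt\lambda\,\ell\rho^2\le3\varepsilon\ell\rho.$$
Using (T1), let $p$ minimize $\sum_{e\in E'}|a_e(p)|^2+\rho^{-2}\|p-p^0\|_d^2$.

Lemma 6 applies to the row field $v=(p-p^\star)^\top$, with this $a$ and $s=\rho^{-2}$. It gives $|p_i|\le3\ell\rho$. Taking $\varphi=|Y|$ and adding the contribution of $a_e(p^\star)$, it also gives
$$\sum_{e\in E'}|Y_ia_e(p)|^2\le Ca^2L^2\big(\|\nabla^cY\|^2+\rho^{-2}\|Y\|_d^2\big)\le\ell^2\rho^2\mathcal E(Y).$$

Define
$$A''(Y)=\min_u\Big(\sum_{e\in E'}|(\nabla u)_e|^2+\sum_{e\notin E'}|(\nabla u)_e-Y_ia_e(p)|^2\Big).$$
Distance to the space of gradients is $1$-Lipschitz. Thus (7) yields
$$\big|\sqrt{A(Y)}-\sqrt{A''(Y)}\big|\le4\ell\rho\sqrt{\mathcal E(Y)}.$$

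Minimizing over $u$ outside $U$ turns the first sum in $A''$ into the Schur complements of the cluster Laplacians. Replace these by their approximations from (T2), and call the result $A'$. Then $A''\le A'\le2A''$, which proves the comparison. The gradient of $A'$ requires Laplacian solves on a graph with $\tilde O(m/\rho)$ edges. If $U$ is empty, then $A'=0$. ∎

### B.3 Proof of Lemma 3

We construct matrices $K_k$ on $V_k$ with nonpositive off-diagonal entries and positive row sums $\mu_k=K_k\mathbf1$. Start with $K_0=K$, so that $\mu_0(i)=\lambda d_i$.

Let $H_k:\mathbb R^{V_{k+1}}\to\mathbb R^{V_k}$ be the extension that minimizes $K_k$. Its entries are nonnegative. The Schur complement $S_k=H_k^\top K_kH_k$ satisfies
$$S_k\mathbf1=H_k^\top\mu_k,\qquad\operatorname{diag}(S_k\mathbf1)\preceq S_k.$$
Apply (T2) after adjoining a ground vertex, and set $K_{k+1}=\tilde S_k+\operatorname{diag}(S_k\mathbf1)$. Then
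$$S_k\preceq K_{k+1}\preceq4S_k,\qquad\mu_{k+1}\ge H_k^\top\mu_k\ge\lambda\mathbf1.$$
So $H_k$ is a contraction from the $K_{k+1}$-norm to the $K_k$-norm, and also from $\ell_1(\mu_{k+1})$ to $\ell_1(\mu_k)$. By induction,
$$\sum_{i\in V_k}\mu_k(i)\varphi_i^2\le K_k(\varphi|_{V_k})\le4^kK(\varphi).\tag{8}$$
Note that $4^J\le4L^2$.

On $V_k\setminus V_{k+1}$, let $M_k=\operatorname{diag}(\mu_k)$, and let $N_k$ be the principal submatrix of $K_k$ minus $M_k$. Apply Lemma 7 with $s=1$ and a common $q=O(L)$, obtaining $P_{kj}$ and $D_{kj}$.

The matrix $N_k$ has nonpositive off-diagonal entries and nonnegative row sums. Hence $P_{kj}$ is nonnegative, substochastic and self-adjoint with respect to $M_k$. It is therefore a contraction on $\ell_1(\mu_k)$, and $D_{kj}$ has norm at most $2$ there.

Put $\Omega_{kj}=(2J(q+1)s_jM_k)^{1/2}$. Extending fields by zero to $V_{k+1}$, define
$$\Phi g=\sum_{k<J}\sum_{j\le q}H_0\cdots H_{k-1}P_{kj}\Omega_{kj}^{-1}g_{kj},\qquad\|g\|_w=\sum_{k,j}\|\Omega_{kj}^{-1}g_{kj}\|_{\ell_1(\mu_k)}.$$
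Let $I_k$ index the blocks of level at least $k$.

Blocks of lower level contribute zero on $V_k$. The remaining terms need only solves with matrices of level at least $k$. This proves (1). The contraction properties, Lemma 7 and the Cauchy–Schwarz inequality prove (2).

For (3), put
$$y_k=z|_{V_k}-H_k(z|_{V_{k+1}}),\qquad(\Psi z)_{kj}=\Omega_{kj}D_{kj}y_k.$$
Each $y_k$ vanishes on $V_{k+1}$, and $z=\sum_kH_0\cdots H_{k-1}y_k$. Hence $\Phi\Psi z=z$.

Minimal extensions are $K_k$-orthogonal to $y_k$, so $K_k(y_k)\le4^kK(z)$. Lemma 7 then bounds $|\Psi z|^2$. If $|z|\le\varphi^2$, then (8) and the $\ell_1$ contraction give $\|y_k\|_{\ell_1(\mu_k)}\le5\cdot4^kK(\varphi)$. This bounds $\|\Psi z\|_w$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 1

Extend $F$ to arbitrary matrices, and put $\Gamma_i=\tfrac12\operatorname{sym}(\partial_{R_i}F(X)\,R_i^\top)$.

The translation cost of an edge leaving $i$ contributes at most $|t_{ij}||r_e^t|$ to $|\Gamma_i|$. The rotation cost of an incident edge contributes $h'\operatorname{sym}(I-O)$, where $O=R_j(R_iR_{ij})^\top$ for the edge $(i,j)$. Since $\operatorname{sym}(I-O)=\tfrac12(I-O)(I-O)^\top$, this has norm at most $|r_e^R|^2$. Hence
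$$|\Gamma_i|\le\eta(X)^2d_i.\tag{9}$$

The function $M\mapsto h(|M|^2)-|M|^2$ is convex. Splitting the Euclidean gradient into its tangent and normal parts, we obtain, for all $\delta$ and $\tau$,
$$F(R+\delta,t+\tau)-F(X)\ge\langle\operatorname{grad}F(X),(\delta,\tau)\rangle+2\sum_i\langle\Gamma_i,\delta_iR_i^\top\rangle+\|\nabla^c\delta\|^2+u^2,\tag{10}$$
where $u^2=\sum_e|(\nabla\tau)_e-\delta_it_{ij}|^2$.

Let $X'=(R+\delta,t+\tau)$ be feasible, and put $O_i=R_i'R_i^\top$. The degree-weighted mean over $k$ of $\|O-O_k\|_d^2$ equals $2\|O-\operatorname{avg}O\|_d^2$. After a rigid motion of $X'$, we may therefore assume
$$\|\nabla O\|^2\ge\tfrac\lambda2\|\delta\|_d^2,\qquad\operatorname{avg}\tau=0.$$

Feasibility gives $\operatorname{sym}(\delta_iR_i^\top)=-\tfrac12\delta_i\delta_i^\top$. By (5) and (9), the two middle terms on the right of (10) sum to at least
$$\Big(\big(\sqrt{\lambda/2}-\eta(X)\big)^2-\eta(X)^2\Big)\|\delta\|_d^2\ge\tfrac\lambda4\|\delta\|_d^2.$$
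Also $\sqrt\lambda\|\tau\|_d\le u+\ell\|\delta\|_d$. With $x^2=u^2+\tfrac\lambda4\|\delta\|_d^2$, it follows that
$$F(X')-F(X)\ge x^2-C\ell\lambda^{-1}|\operatorname{grad}F(X)|\,x.$$
Both claims follow, since $x=0$ forces $\delta=0$ and $\tau=0$. ∎

### C.2 Proof of Lemma 4

Put $\Delta=R^\star-\bar Y$. By Lemma 1 and (6), both $\Delta$ and $R^\star-R^0$ are pointwise at most $\theta=C\varepsilon L^2$.

*Upper bound.* Equation (3) gives $R^\star=Y(Z^\star)$, where
$$Z^\star=\operatorname{skew}H-\tfrac12HH^\top,\qquad H=\Delta R^{\star\top}.$$
The map $H\mapsto Z^\star$ vanishes at zero and is Lipschitz on the unit ball. Hence $K(Z^\star)\le C\mathcal E(\Delta)$ by (5).

Moreover, $|\operatorname{sym}Z_i^\star|\le\tfrac12|\Delta_i|^2$. With $g^\star=\Psi Z^\star$, this and (6) give $T(g^\star)\le\theta^2\mathcal E(\Delta)$. Applying Lemma 3(3) with $\varphi=|\Delta|$, we obtain
$$\min\mathcal G\le\mathcal G(g^\star)\le f(R^\star)+\varepsilon^2L^{O(1)}\mathcal E(\Delta).\tag{11}$$

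*Lower bound.* Let $Z=\Phi g$, $Y=Y(Z)$ and $\delta=Y-R^\star$. Then
$$W:=\delta R^{\star\top}=Z-Z^\star+\delta\Delta^\top.\tag{12}$$
Apply (9) and (10) at the stationary point $X^\star$, and minimize over translations. Since each $\Gamma_i$ is symmetric,
$$\begin{aligned}f(Y)-f(R^\star)&\ge\|\nabla^c\delta\|^2-2\varepsilon^2\lambda\sum_id_i\big(|\operatorname{sym}Z_i|+\tfrac12|\Delta_i|^2+|\delta_i||\Delta_i|\big)\\&\ge\|\nabla^c\delta\|^2-2\varepsilon^2\|g\|_w-2\varepsilon^2\mathcal E(\Delta)-\varepsilon^2\mathcal E(\delta).\end{aligned}$$
The second line uses Lemma 3(2). The penalty in (4) cancels the term in $\|g\|_w$, so (11) yields
$$\|\nabla^c\delta\|^2+T(g)\le\varepsilon^2L^{O(1)}\mathcal E(\Delta)+\varepsilon^2\mathcal E(\delta)+\nu.\tag{13}$$

*Coercivity.* The spectral gap gives
$$K(W)\le2\|\nabla W\|^2+2m\lambda|\operatorname{avg}W|^2.$$
We estimate the symmetric part of $\operatorname{avg}W$ by (12). For the skew part, (6) gives
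$$\operatorname{avg}\operatorname{skew}W=\operatorname{avg}\operatorname{skew}\big(YR^{0\top}+\delta(R^\star-R^0)^\top\big).$$
Together with (5), these imply
$$\mathcal E(\delta)\le C\big(\|\nabla^c\delta\|^2+T(g)\big)+C\theta^2\big(\mathcal E(\Delta)+\mathcal E(\delta)\big).$$
Insert (13). For large $c$, the terms in $\mathcal E(\delta)$ on the right are absorbed by the left side. ∎

### C.3 Proof of Lemma 5

*Comparison of levels.* Let $\mathcal Lg=(\Phi g)\bar Y^{-\top}$ be the linear part of $g\mapsto Y(\Phi g)$. By Lemma 1(1), the matrices $\bar Y_i^{-1}$ are bounded. Since $(\bar Y_iR_{ij})^{-\top}=\bar Y_i^{-\top}R_{ij}$, we have
$$|(\nabla^c(Z\bar Y^{-\top}))_e|\le C|(\nabla Z)_e|+C|Z_i|\,|(\nabla^c\bar Y)_e|.$$
Lemmas 1(2) and 3(2) therefore give
$$\mathcal E(\mathcal Lg)\le C|g|^2.\tag{14}$$

Define $Q_k(g)=A_k(\mathcal Lg)+\ell^2\rho_k^2|g|^2$. Then
$$Q_k(g)\asymp A(\mathcal Lg)+\ell^2\rho_k^2|g|^2\qquad(0\le k\le J).$$
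For $0<k<J$, this follows from Lemma 2 and (14). For $k=J$, use (14) and $A(Y)\le\ell^2\|Y\|_d^2\le\ell^2\rho_J^2\mathcal E(Y)$. Consequently there are an absolute $C_0$ and a number $\kappa=O(r^2)$ with
$$Q_k\preceq C_0Q_{k+1}\preceq\kappa Q_k.\tag{15}$$

*Recursion.* A level-$k$ problem has the form
$$\min_g\ Q_k(g)-2\langle b,g\rangle+\gamma\|g\|_w,\qquad\gamma\ge0.$$
Solving it to precision $\vartheta\le1$ means achieving additive error $\vartheta\beta$, where $\beta=b^\top Q_k^{-1}b$.

By Lemma 3(1), the coordinates outside $I_k$ decouple and are found by soft thresholding. This is done by the caller, so we restrict all vectors to $I_k$. In particular, nothing remains at level $J$.

Run (T4) from $g=0$, with the form $C_0Q_{k+1}$. The initial gap is at most $\beta$. Up to the factor $C_0$, each step is a level-$(k+1)$ problem with linear coefficient
$$b'=b+(C_0Q_{k+1}-Q_k)z_t.$$

Suppose that all earlier steps had error at most $\vartheta\beta/(C\kappa^2)$. By (T4) and strong convexity, $Q_k(z_t)=O(\beta)$. Then (15) gives $b'^\top(C_0Q_{k+1})^{-1}b'=O(\kappa\beta)$. Thus precision $\vartheta/(C\kappa^3)$ in the recursive call, with a larger $C$, maintains the error bound. By induction, $O(r\log(2/\vartheta))$ steps suffice.

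*Cost.* By (T3), $r^J\le3m$. If level $0$ is solved to inverse-polynomial precision, then the precision at every level is therefore inverse-polynomial. The cost $\mathcal T_k$ of level $k$ satisfies
$$\mathcal T_k\le O(rL)\big(\mathcal T_{k+1}+\tilde O(m/r^k)\big),\qquad\mathcal T_J=0.$$
Since $r\le(3m)^{1/J}$ and $J=\lceil\log_2L\rceil$,
$$\mathcal T_0\le r\,O(L)^J\,\tilde O(m)=m^{1+O(1/\log\log m)}.$$

*The original subproblem.* Let $\phi$ be the smooth part of (4). By (14) and the properties of $h$, its first-order Taylor remainder lies between $(\varepsilon/\ell)^2Q_0$ and $CQ_0$. Its gradient costs $\tilde O(m)$. Also $\mathcal G\ge\varepsilon^2|g|^2$ and $\mathcal G(0)\le C\ell^2m$.

Apply (T4) once more. As above, all iterates and linear coefficients remain polynomially bounded. Thus $O(\ell L/\varepsilon)$ level-$0$ solves, each to inverse-polynomial precision, ach accuracy $\nu$. ∎

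### C.4 Proof of Theorem 2

Global optimality and uniqueness follow from Theorem 1.

Let $Y$ and $Y^+$ be consecutive iterates. Lemmas 1(3) and 4 give
$$\mathcal E(Y^+-R^\star)\le\varepsilon^2L^{O(1)}\mathcal E(Y-R^\star)+C\nu.$$
The exponent does not depend on $c$, and $L\ge3$. We can therefore fix $c$ so that the factor is at most $1/2$ and all earlier smallness requirements hold.

Initially $\mathcal E(R^0-R^\star)\le Cm$. For any fixed $B'$, taking $\nu=m^{-B'}$ and $O(L)$ iterations gives $\mathcal E(Y-R^\star)\le Cm^{-B'}$.

We have $|Y_i-R_i^\star|^2\le\mathcal E(Y-R^\star)/\lambda$, and rounding to $SO(3)$ at most doubles $|Y_i-R_i^\star|$. After centering, the least-squares translations satisfy
$$\sqrt\lambda\,\|t-t^\star\|_d\le\|\nabla(t-t^\star)\|\le\ell\|R-R^\star\|_d.$$
Since $\ell$ and $1/\lambda$ are polynomial in $m$, a sufficiently large $B'$ gives both accuracy claims. The running time follows from Lemmas 1–3 and 5. ∎
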